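\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{Information Limits of Stratum-Resolved Inference:\\
The Two-Thirds Law and the Price of Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A sequential study over $J$ strata can justify a target-level conclusion by reporting simultaneous lower bounds on the stratum means whose weighted sum is nonnegative. The standard construction splits the error level into $J$ equal parts and allocates observations by a two-thirds power law. We ask which of its costs every such report must pay, and answer with sharp first-order constants for Gaussian strata, uniformly in $J$. The two-thirds law is an information limit: it gives the least cost at each parameter as $\alpha\to0$, and any procedure attaining that cost must follow it. The equal error split can be improved. In the worst case over the means, $\log(J/\alpha)$ is replaced by a cube-root entropy of the two-thirds allocation. For bounded means and diffuse weights, one adaptive procedure does better still. It charges each bound only for the strata whose means lie below it, discounted by their distance, and it matches a lower bound that holds under every random-effects distribution. At a fixed error level the cost has order $J$ when all effects are bounded away from zero on the positive side, and order $J\log J$ when a positive fraction are negative. For continuously distributed effects we give the constant explicitly.

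\section{Introduction}

A study that declares one system better than another on average is often expected to show where the advantage comes from. A direct way to do so is to publish a lower confidence bound for every stratum, with simultaneous coverage, such that the target-weighted sum of the bounds is nonnegative. A reader can then check the conclusion by addition and repeat the check under other weights. We call such a report a \emph{local certificate}.

Hait (2026) studies one way to produce it. Each stratum receives a confidence sequence at level $\alpha/J$, and sampling stops when the weighted lower endpoint crosses zero. For target weights $q_j$ and standard deviations $\sigma_j$, the summed width is minimized by sample sizes proportional to $(q_j\sigma_j)^{2/3}$. In a symmetric benchmark this costs at least $J$ times as much as pooled inference. That paper proves an information bound for deciding the sign of the target. It presents the two-thirds law and the $J$-fold penalty only as features of the chosen construction.

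We ask for the missing bound: how many observations does a local certificate require when its construction is unrestricted? Each reported bound may then use data from all strata, the errors may be dependent, and the error level need not be split at all. Small-$\alpha$ theory for a fixed number of strata cannot settle the question, because it treats $\log(J/\alpha)$ and $\log(1/\alpha)$ as equal. With the 57 strata of Hait's application and $\alpha=.05$, they are $7.0$ and $3.0$.

\begin{enumerate}
\item First, we show that the two-thirds law gives the least cost at each parameter, uniformly in the number of strata, and that the allocation is forced (Theorem~\ref{thm:point}).
\item Second, we find the minimax price of multiplicity with its sharp constant. It is a cube-root entropy, which can be smaller than the Shannon entropy by an arbitrary factor (Theorem~\ref{thm:minimax}).
\item Third, in our main result, we identify the price for an individual population of strata and attain it without knowing that population (Theorem~\ref{thm:adaptive}). The procedure spends its error level over possible values of the means, rather than over stratum labels.
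\item Fourth, we evaluate this price for many strata. An optimal design then leaves the weakest strata almost unsampled (Corollary~\ref{cor:limit}).
\end{enumerate}

\section{Local certificates}

\subsection{Model and guarantee}

Stratum $j\in\{1,\ldots,J\}$ yields independent $N(\delta_j,\sigma_j^2)$ observations with known $\sigma_j>0$. The target $Q=(q_j)$ is a probability vector with positive entries, and $\Delta_Q=\sum_jq_j\delta_j$. Throughout, $\alpha\le1/e$ and $\ell=\log(1/\alpha)$.

A \emph{procedure} chooses strata predictably, possibly at random, and has a stopping time $\tau$. If $\tau<\infty$, it reports $L\in\mathbb R^J$ with $\sum_jq_jL_j\ge0$. It is \emph{$\alpha$-valid} if
\begin{equation}\label{eq:valid}
\PP_\delta(\tau<\infty,\ L_j>\delta_j\text{ for some }j)\le\alpha
\qquad\text{for every }\delta\in\mathbb R^J.
\end{equation}
Write $N_j$ for the number of observations from stratum $j$ at time $\tau$, and
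\[
\cE=\{\tau<\infty,\ L_j\le\delta_j\text{ for all }j\}
\]
for the event of a correct certificate. Our procedures and their cost bounds remain valid for i.i.d.\ $\sigma_j$-sub-Gaussian observations, including outcomes in $[-1,1]$ with $\sigma_j=1$.

\subsection{An implicit error split}

Condition~\eqref{eq:valid} does not make the marginal error probabilities summable, since all bounds may fail together. However, the events that exactly one specified bound fails are disjoint, and these suffice for a change of measure.

\begin{lemma}[Implicit error split]\label{lem:split}
Fix an $\alpha$-valid procedure and draw $\delta_j\sim G_j$ independently, with point masses allowed. There are numbers $\alpha_j>0$ with $\sum_j\alpha_j\le2\alpha$ such that, for every $j$, all constants $z>0$ and $\theta\ge0$, and all measurable functions $a\le b$ of $\delta$,
\begin{align}
\PP\{\cE,\ L_j>b,\ (\delta_j-b)\sqrt{N_j}\le\sigma_j(\sqrt{2\ell}-z)\}&\le2e^{-z^2/2},\label{eq:one}\\
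\PP\{\cE,\ L_j>b,\ G_j([a,b])\ge\alpha_je^\theta,\ (\delta_j-a)\sqrt{N_j}\le\sigma_j(\sqrt{2\theta}-z)\}&\le2e^{-z^2/2}.\label{eq:many}
\end{align}
\end{lemma}

A proof is given in Appendix~\ref{app:split}. Excluding any value requires evidence about $\ell$. Excluding an interval $I$ in which the mean might well have fallen requires evidence about $\log\{G_j(I)/\alpha_j\}$.

\section{Information limit for the two-thirds allocation}

For $g>0$, define
\[
S=\sum_j(q_j\sigma_j)^{2/3},\qquad w_j=\frac{(q_j\sigma_j)^{2/3}}S,\qquad T(g)=\frac{2S^3}{g^2}.
\]

\begin{theorem}[Pointwise limit]\label{thm:point}
(a) For every $\delta$ with $\Delta_Q>0$, there is an $\alpha$-valid procedure, tuned to $\delta$, with
\[
\EE_\delta\tau\le T(\Delta_Q)(\ell+2)+J.
\]
(b) Let $\alpha\to0$ while $J,Q,\sigma,\delta$ vary arbitrarily subject to $\Delta_Q>0$. For any $\alpha$-valid procedures and any $\eta>0$,
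\[
\PP_\delta\{\tau\le(1-\eta)T(\Delta_Q)\ell\}\to0.
\]
If $\tau/\{T(\Delta_Q)\ell\}\to1$ in probability, then $\sum_j|N_j/\tau-w_j|\to0$ in probability.
\end{theorem}

A proof is given in Appendix~\ref{app:point}. The characteristic time for deciding only the sign of $\Delta_Q$ is $2(\sum_jq_j\sigma_j)^2/\Delta_Q^2$ (Hait 2026). Requiring a local certificate therefore multiplies it by exactly
\[
\Big(\sum_jw_j^{3/2}\Big)^{-2}\in[1,J].
\]
For Hait's four-stratum example, the two characteristic times are about $130$ and $503$.

\begin{corollary}[Target sets]\label{cor:set}
Let $\mathcal Q$ be the convex hull of finitely many targets with positive gaps, and suppose each stratum has positive weight under one of them. If the certificate must satisfy $\sum_jq_jL_j\ge0$ for all $Q\in\mathcal Q$, then Theorem~\ref{thm:point} holds with $T$ and $w$ evaluated at a target $\bar Q\in\mathcal Q$ that maximizes $2S^3/\Delta_Q^2$.
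\end{corollary}

\section{Minimax price of multiplicity}

The procedure in Theorem~\ref{thm:point}(a) avoids multiplicity because it is told which bounds to try. Now suppose that only a lower bound $g$ on the gap is available for tuning. Define
\begin{equation}\label{eq:Lambda}
\ell_j=\log\frac1{\alpha w_j},\qquad
\Lambda=\Big(\sum_jw_j\ell_j^{1/3}\Big)^3,\qquad
u_j=w_j\Big(\frac{\ell_j}\Lambda\Big)^{1/3}.
\end{equation}
The $u_j$ sum to one. By Jensen's inequality, $\ell\le\Lambda\le\ell+H(w)\le\log(J/\alpha)$, where $H$ is Shannon entropy.

\begin{theorem}[Cube-root entropy law]\label{thm:minimax}
(a) For every $g>0$, there is an $\alpha$-valid procedure with
\[
\sup_{\delta:\,\Delta_Q\ge g}\EE_\delta\tau\le(1+9\Lambda^{-1/3})\,T(g)\Lambda+J.
\]
It samples in proportions $u_j$ and uses local confidence sequences at levels $\alpha w_j$.

(b) Let $\Lambda\to\infty$ while $J,Q,\sigma,g,\alpha$ otherwise vary arbitrarily. For any $\alpha$-valid procedures and any $\eta>0$,
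\[
\inf_{\delta:\,\Delta_Q\ge g}\PP_\delta\{\cE,\ \tau\le(1-\eta)T(g)\Lambda\}\to0.
\]
In particular, the worst-case expected cost is at least $\{1-\alpha-o(1)\}T(g)\Lambda$.
\end{theorem}

A proof is given in Appendix~\ref{app:minimax}. To compare the three multiplicity terms, fix $\alpha$ and $p\in(0,1)$, let $w_1=1-p$, and let the other strata share the remainder equally. As $J\to\infty$, the equal split pays $\log J$ and $H(w)\sim p\log J$, whereas $\Lambda\sim p^3\log J$.

\section{Adaptation to the population of strata}

\subsection{The cost of one bound}

In this section $\sigma_j=1$ and $q_j\le R/J$ for a constant $R\ge1$. Costs are evaluated at $\delta\in[-1,1]^J$, while validity is still required on all of $\mathbb R^J$. Let $M_\delta(I)=\#\{i:\delta_i\in I\}$. For $v<x$, put
\begin{equation}\label{eq:c}
c_\delta(x,v)=\sup_{y\le v}\frac{2\{\ell+\log(1+M_\delta([y,v)))\}}{(x-y)^2}.
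\end{equation}
This will be the cost of reporting the bound $v$ for a stratum with mean $x$. The choice $y=v$ gives the cost of a single test. The other choices charge for strata whose means lie below $v$ and which could be mistaken for the stratum in question. The cheapest certificate with margin $s$ costs
\begin{equation}\label{eq:T}
\cT_\delta(s)=\inf\Big\{\sum_jc_\delta(\delta_j,v_j):\ v_j<\delta_j\text{ for all }j,\ \sum_jq_jv_j\ge s\Big\},
\end{equation}
with $\inf\emptyset=\infty$.

\begin{theorem}[Population-specific limit]\label{thm:adaptive}
For each $\eta\in(0,1)$ and $R\ge1$ there is a constant $C=C(\eta,R)$ such that the following hold for all $J$, all $\alpha$, and all $Q$ with $\max_jq_j\le R/J$.

(a) One $\alpha$-valid procedure satisfies
\[
\EE_\delta\tau\le(1+\eta)\,\cT_\delta(\eta)+CJ\qquad\text{for every }\delta\in[-1,1]^J.
\]
(b) Let $G$ be any law on $[-1,1]$ and draw the $\delta_j$ i.i.d.\ from $G$. Every $\alpha$-valid procedure, even one tuned to $G$, satisfies
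\[
\PP\{\cE,\ \tau<(1-\eta)\,\cT_\delta(-\eta)-CJ\}\le\eta.
\]
\end{theorem}

Proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}. No relation between $J$ and $\alpha$ is assumed. The law $G$ may depend on both, so populations with a few exceptional strata are covered. The remainder $CJ$ contains neither $\log J$ nor $\ell$.

\subsection{Spending the error level over values}\label{sec:procedure}

Suppose each stratum tests the hypothesized value $y$ at level $e^{-\theta(y)}$. The resulting confidence sets cover simultaneously if $\sum_je^{-\theta(\delta_j)}\le\alpha$. Thus $\theta(y)$ needs to be large only where many means lie. The procedure must learn those counts, on a logarithmic scale, from $O(J)$ observations, although locating every mean would take order $J\log J$.

Fix $h=1/m$ for an integer $m\ge64$. Partition the line into $K=4m+2$ cells: $I_0=(-\infty,-2)$, the ray $[2,\infty)$, and intervals of length $h$ between them.

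To \emph{screen} a stratum for a cell $I$, run rounds $r=1,\ldots,\lceil\log(2J)\rceil$. Round $r$ takes $4m^2r^5$ fresh observations and is passed if their mean is within $h(2-1/r)$ of $I$. The screen ends at the first failed round. It is a \emph{hit} if every round is passed. Because the acceptance region widens, a late failure is unlikely whatever the true mean.

An \emph{attempt at level $\beta$} has four steps.
\begin{enumerate}
\item \emph{Census.} For each cell $I$, draw strata uniformly with replacement and screen them, until the first hit or until $J$ draws have been made. With $D_I$ the number of draws, set
\[
\widehat M_I=\frac{2J\{1+\log(2K/\beta)\}}{D_I},\qquad
\theta(y)=\theta_I=\log\frac{2K\widehat M_I}\beta\quad(y\in I).
\]
\item \emph{Pilot.} Take $n_0=\lceil2h^{-2}\log(2/h^4)\rceil$ fresh observations from each stratum. Let $\widehat\delta_j$ be their mean, clipped to $[-1,1]$.
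\item \emph{Plan.} Subject to $v_j\le\widehat\delta_j-3h$ and $\sum_jq_jv_j\ge\eta/2$, minimize to within $1$ the sum of
\[
\widehat c_j(v_j)=\sup_{y<v_j}\frac{2\theta(y)}{(\widehat\delta_j-2h-y)^2}.
\]
If no $v$ is feasible, the attempt fails.
\item \emph{Report.} Take $n_j=\lceil\widehat c_j(v_j)+h\theta_{I_0}\rceil+n_0$ fresh observations from stratum $j$, with mean $\bar X_j$, and set
\[
L_j=\inf\Big\{y:\ y\ge\bar X_j-\sqrt{2\theta(y)/n_j}\Big\}.
\]
Stop if $\sum_jq_jL_j\ge0$. Otherwise the attempt fails.
\end{enumerate}
The procedure of Theorem~\ref{thm:adaptive}(a) makes independent attempts at levels $\alpha2^{-i}$, $i=1,2,\ldots$, with $h$ small in terms of $\eta$ and $R$.

\subsection{Many strata at a fixed error level}

Fix $\alpha$ and take equal weights. If all means exceed $2\eta$, then $v_j=\eta$ is feasible and $\cT_\delta(\eta)\le2J\ell/\eta^2$. If a fixed fraction $p$ of the means lie below $-2\eta$, any vector feasible for $\cT_\delta(-\eta)$ has at least $\eta J/3$ entries above $-2\eta$, and each costs at least $\frac12\log(pJ)$. The factor $\log J$ is therefore caused by disagreement in sign among the strata. Its constant can be computed.

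\begin{corollary}[Many-strata limit]\label{cor:limit}
Fix $\alpha$ and let $q_j=1/J$. Draw the $\delta_j$ i.i.d.\ from an atomless law $G$ with mean $g>0$ and support $[x_0,x_1]\subset[-1,1]$. With $X\sim G$, define
\begin{equation}\label{eq:kappa}
\kappa=\frac{27}2\,\sup_{r>0}\frac{\EE\min(X-x_0,r)-g}{r^3}.
\end{equation}
Let $\varepsilon>0$ and $J\to\infty$. All $\alpha$-valid procedures satisfy
\[
\PP\{\cE,\ \tau\le(\kappa-\varepsilon)J\log J\}\to0.
\]
For small enough $\eta$, the procedure of Section~\ref{sec:procedure} has $\EE_\delta\tau\le(\kappa+\varepsilon)J\log J$ with probability tending to one over $\delta$. Moreover $0\le\kappa<2/g^2$, and $\kappa>0$ if and only if $x_0<0$.
\end{corollary}

A proof is given in Appendix~\ref{app:limit}. The equal-split construction has constant $2/g^2$, so it is suboptimal for every such $G$. When $x_0<0$, let $r$ attain the supremum. In the optimal plan, strata with means below $x_0+r$ report approximately the common floor $x_0$ and receive a vanishing share of the sample. Each remaining stratum reports its mean minus $2r/3$. For example, if $G$ is uniform on $[-0.05,0.25]$, then $r\approx0.176$ and $\kappa=25(1+\sqrt2)\approx60.4$, compared with $2/g^2=200$.

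\section{Relation to sequential inference, adaptive allocation, and multiple testing}

\subsection{Stratified anytime-valid inference}

The two-thirds allocation, its least-favourable-mixture form, and the $J$-fold comparison come from Hait (2026), where they describe summed confidence-sequence widths. Kaufmann and Koolen (2021) and Spertus, Sridhar, and Stark (2024) show that combining evidence across strata gives sharper inference for a linear functional than adding separate bounds. These works compare particular constructions. Our lower bounds apply to every procedure whose reported local bounds imply the target conclusion.

\subsection{Pure exploration}

A local certificate is one of a continuum of correct answers. For a fixed number of arms and $\alpha\to0$, Degenne and Koolen (2019) treat problems with finitely many answers, several of which may be correct, and Poiani, Bernasconi, and Celli (2025) treat infinitely many. The constant $T(\Delta_Q)$ is the one that theory leads to, and Theorem~\ref{thm:point}(a) is an intersection--union test (Berger 1982). Theorem~\ref{thm:point}(b) adds uniformity in $J$. The terms found in Theorems~\ref{thm:minimax} and~\ref{thm:adaptive} vanish in the fixed-$J$ limit.

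At moderate confidence, an entropy term appears in best-arm identification (Chen, Li, and Qiao 2017), and logarithmic multiplicity factors are necessary in top-$k$ selection (Simchowitz, Jamieson, and Recht 2017). Those results concern other decisions and hold up to constant factors. Malloy and Nowak (2014) show that, for two types of arms, sequential support recovery pays the logarithm of the number of rare arms rather than of all arms. This is the closest precedent we know for the counts in~\eqref{eq:c}. Here the means are arbitrary and unknown, and the procedure also chooses which statements to prove.

\subsection{Adaptive multiplicity corrections}

Unequal error splits are classical (Spj{\o}tvoll 1972), as is replacing the Bonferroni divisor by an estimated number of true nulls (Schweder and Spj{\o}tvoll 1982). Our census applies the latter idea to each hypothesized value. It spends part of the error level on a preliminary confidence statement, as in Berger and Boos (1994) and Zrnic and Fithian (2024). Comparing one procedure with procedures that know $G$ follows the compound-decision viewpoint of Robbins (1951).

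\section{Design recommendations}

First, decide whether the local bounds must themselves imply the target conclusion. If they need only accompany it, a pooled test and a family of local sequences can each use half the error level. If they must imply it, the factor $(\sum_jw_j^{3/2})^{-2}$ is unavoidable.

Second, for a prespecified design, use levels $\alpha w_j$ and sampling proportions $u_j$. This change is minimax to first order and requires no adaptation.

Third, with many strata, use a preliminary sample to learn where the means lie. Bounds below all the means need no multiplicity correction.

\section{Limitations and extensions}

The lower bounds assume Gaussian observations with known variances. For bounded outcomes our procedures are valid, but we do not claim that their constants are optimal. Theorem~\ref{thm:adaptive} works at a fixed resolution $\eta$ and with diffuse weights. Vanishing gaps and arbitrary weights are covered only by Theorems~\ref{thm:point} and~\ref{thm:minimax}, whose bounds match when the rounding term $J$ is negligible. The census constants were chosen to keep the proof short and are large. We make no claim about its performance at practical sample sizes.

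\section{Conclusion}

Stratum-resolved inference incurs one cost from adding local widths and another from simultaneous coverage. The first belongs to the guarantee, and the two-thirds law is its exact optimum. The second is absent when the means are guessed correctly, equals a cube-root entropy in the worst case, and for a given population depends on how many means lie below each reported bound. One procedure attains this last cost without prior knowledge of the means.

\section{References}

Berger, Roger L. 1982. ``Multiparameter Hypothesis Testing and Acceptance Sampling.'' Technometrics 24 (4): 295--300.

Berger, Roger L., and Dennis D. Boos. 1994. ``P Values Maximized over a Confidence Set for the Nuisance Parameter.'' Journal of the American Statistical Association 89 (427): 1012--1016.

Chen, Lijie, Jian Li, and Mingda Qiao. 2017. ``Towards Instance Optimal Bounds for Best Arm Identification.'' Proceedings of Machine Learning Research 65.

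Degenne, R\'emy, and Wouter M. Koolen. 2019. ``Pure Exploration with Multiple Correct Answers.'' Advances in Neural Information Processing Systems 32.

Hait, Subir. 2026. ``Target-Aware Sequential Inference: Pooled versus Stratified Anytime-Valid Designs.'' arXiv:2609.37873.

Kaufmann, Emilie, and Wouter M. Koolen. 2021. ``Mixture Martingales Revisited with Applications to Sequential Tests and Confidence Intervals.'' Journal of Machine Learning Research 22.

Lai, Tze Leung, and Herbert Robbins. 1985. ``Asymptotically Efficient Adaptive Allocation Rules.'' Advances in Applied Mathematics 6 (1): 4--22.

Lorden, Gary. 1970. ``On Excess over the Boundary.'' The Annals of Mathematical Statistics 41 (2): 520--527.

Malloy, Matthew L., and Robert D. Nowak. 2014. ``Sequential Testing for Sparse Recovery.'' IEEE Transactions on Information Theory 60 (12): 7862--7873.

Poiani, Riccardo, Martino Bernasconi, and Andrea Celli. 2025. ``Pure Exploration with Infinite Answers.'' arXiv preprint.

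Robbins, Herbert. 1951. ``Asymptotically Subminimax Solutions of Compound Statistical Decision Problems.'' In Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability.

Schweder, Tore, and Emil Spj{\o}tvoll. 1982. ``Plots of P-Values to Evaluate Many Tests Simultaneously.'' Biometrika 69 (3): 493--502.

Simchowitz, Max, Kevin Jamieson, and Benjamin Recht. 2017. ``The Simulator: Understanding Adaptive Sampling in the Moderate-Confidence Regime.'' Proceedings of Machine Learning Research 65.

Spertus, Jacob V., Mayuri Sridhar, and Philip B. Stark. 2024. ``Sequential Stratified Inference for the Mean.'' arXiv:2409.06680.

Spj{\o}tvoll, Emil. 1972. ``On the Optimality of Some Multiple Comparison Procedures.'' The Annals of Mathematical Statistics 43 (2): 398--411.

Zrnic, Tijana, and William Fithian. 2024. ``Locally Simultaneous Inference.'' The Annals of Statistics 52 (3).

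\clearpage
\section*{Appendix}
\appendix

\section{Proof of the implicit error split}\label{app:split}

Let $p_j$ be the probability, including the draw of $\delta$, that the procedure stops and $L_j$ is its only incorrect bound. These events are disjoint, so $\sum_jp_j\le\alpha$. Put $\alpha_j=p_j+\alpha/J$.

Let $W_k$ be the sum of the first $k$ centered observations from stratum $j$. On $\{\tau<\infty\}$, the likelihood ratio for replacing $\delta_j$ by $y$ is
\[
\rho(y)=\exp\Big\{-\frac{(\delta_j-y)W_{N_j}}{\sigma_j^2}-\frac{N_j(\delta_j-y)^2}{2\sigma_j^2}\Big\}.
\]
Apply this change of measure to the event $\{\tau<\infty,\ L_j>y,\ L_i\le\delta_i\text{ for }i\ne j\}$, and integrate over $\delta$ and an independent $y\sim G_j$. The modified parameter has the same law as $\delta$, so
\begin{equation}\label{eq:budget}
\EE\Big[\mathbf1_\cE\int_{y<L_j}\rho(y)\,G_j(dy)\Big]\le p_j\le\alpha_j.
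\end{equation}

We now truncate the likelihood ratio, as in Lai and Robbins (1985). The event in~\eqref{eq:many} is empty unless $b<\delta_j$ and $z\le\sqrt{2\theta}$. In that case put
\[
n=\frac{\sigma_j^2(\sqrt{2\theta}-z)^2}{(\delta_j-a)^2},\qquad
F=\Big\{\max_{0\le k\le n}W_k\le z\sigma_j\sqrt n\Big\}.
\]
The exponential maximal inequality gives $\PP(F^c\mid\delta)\le e^{-z^2/2}$. On $F\cap\{N_j\le n\}$, every $y\in[a,b]$ satisfies
\[
\log\rho(y)\ge-z(\sqrt{2\theta}-z)-\tfrac12(\sqrt{2\theta}-z)^2=\tfrac12z^2-\theta.
\]
On the intersection of $F$ with the event in~\eqref{eq:many}, the integral in~\eqref{eq:budget} is therefore at least $\alpha_je^{z^2/2}$. Markov's inequality proves~\eqref{eq:many}.

For~\eqref{eq:one}, take $a=b$ and $\theta=\ell$, and replace~\eqref{eq:budget} by $\EE_\delta[\mathbf1\{\tau<\infty,L_j>b\}\rho(b)]\le\alpha$. This follows from validity at the modified parameter. \qed

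\section{Proof of the pointwise limit and target-set corollary}\label{app:point}

\paragraph{Proof of Theorem~\ref{thm:point}(a).}
Put $\epsilon_j=w_j\Delta_Q/q_j$ and $L_j=\delta_j-\epsilon_j$, so that $\sum_jq_jL_j=0$. Sample each stratum until the log likelihood ratio of $\delta_j$ against $L_j$ exceeds $\ell$, and then report $L$. If the true mean of some stratum is below $L_j$, its likelihood ratio is a nonnegative supermartingale. By Ville's inequality the procedure then stops with probability at most $\alpha$.

Under $\delta$, the increments $Z$ of the log likelihood ratio have mean $\mu_j=\epsilon_j^2/(2\sigma_j^2)=1/\{w_jT(\Delta_Q)\}$ and variance $2\mu_j$. Lorden (1970) bounds the expected overshoot of a random walk with positive drift by $\EE(Z_+^2)/\EE Z$, which here is at most $\mu_j+2$. Wald's identity gives $\EE_\delta N_j\le(\ell+2)/\mu_j+1$. Sum over $j$. \qed

\paragraph{A deterministic inequality.}
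The following calculation is used twice: with $(\ell_j,\Lambda,u_j)$ from~\eqref{eq:Lambda}, and with $(\ell,\ell,w_j)$ in their place. In both cases $w_j^3\ell_j=u_j^3\Lambda$. Set
\begin{equation}\label{eq:design}
\epsilon_j=\frac{u_jg}{q_j},\qquad n_j=\frac{2\sigma_j^2\ell_j}{\epsilon_j^2}=u_jT(g)\Lambda.
\end{equation}
Let $x_j=(\delta_j-L_j)/\epsilon_j$ and $t_j=N_j/n_j$. On $\cE$ we have $x_j\ge0$ and $\sum_ju_jx_j\le\Delta_Q/g$. Define
\[
\phi(t)=\min(t^{-1/2},2),\qquad f(t)=t+2\phi(t)-3.
\]
The function $f$ is continuous and nonnegative on $[0,\infty)$, vanishes only at $1$, and grows linearly.

Fix $\gamma=1/m$ for an integer $m\ge2$. Call $j$ \emph{cheap} if $x_j<\phi(t_j)-4\gamma$, and let $U$ be the sum of $u_j$ over cheap strata. On $\cE$ we have $\sum_ju_j\phi(t_j)\le\Delta_Q/g+4\gamma+2U$, and hence
\begin{equation}\label{eq:det}
\frac\tau{T(g)\Lambda}=\sum_ju_jt_j\ge3-\frac{2\Delta_Q}g-8\gamma-4U+\sum_ju_jf(t_j).
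\end{equation}
Put $b_{jk}=\delta_j-k\gamma\epsilon_j$ and $a_{jk}=b_{jk}-\gamma\epsilon_j$. If $j$ is cheap on $\cE$, then $k=\lfloor x_j/\gamma\rfloor+1$ lies in $\{1,\ldots,2m\}$ and $(k+1)\gamma\le x_j+2\gamma\le(1-\gamma)\phi(t_j)$. For this $k$,
\begin{equation}\label{eq:cheap}
L_j>b_{jk}\quad\text{and}\quad(\delta_j-a_{jk})\sqrt{N_j}\le(1-\gamma)\sigma_j\sqrt{2\ell_j}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:point}(b).}
Use $(\ell,\ell,w_j)$ and $g=\Delta_Q$. By~\eqref{eq:cheap} and~\eqref{eq:one} with $z=\gamma\sqrt{2\ell}$, we have $\EE(U\mathbf1_\cE)\le4me^{-\gamma^2\ell}\to0$. An incorrect stop has probability at most $\alpha\to0$. Since $\gamma$ is arbitrary, \eqref{eq:det} proves the first claim.

If $\tau/\{T(\Delta_Q)\ell\}\to1$, then~\eqref{eq:det} also gives $\sum_jw_jf(t_j)\to0$ in probability. For every $\varepsilon>0$ there is $C_\varepsilon$ with $|t-1|\le\varepsilon+C_\varepsilon f(t)$ on $[0,\infty)$. Thus $\sum_jw_j|t_j-1|\to0$ in probability, which gives the second claim. \qed

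\paragraph{Proof of Corollary~\ref{cor:set}.}
For any target and any positive vector $\epsilon$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
S^3\le\Big(\sum_j\frac{\sigma_j^2}{\epsilon_j^2}\Big)\Big(\sum_jq_j\epsilon_j\Big)^2.
\end{equation}
Minimize $\sum_j2\sigma_j^2/\epsilon_j^2$ over $\epsilon>0$, subject to $\sum_jq_j\epsilon_j\le\Delta_Q$ at each vertex. The feasible set is bounded and the objective diverges as any $\epsilon_j\to0$, so a minimizer exists. Normalizing the KKT multipliers gives $\bar Q\in\mathcal Q$ with $\bar q_j\propto\sigma_j^2/\epsilon_j^3$ and $\sum_j\bar q_j\epsilon_j=\Delta_{\bar Q}$. Hence $\epsilon$ is the vector used in part (a) for $\bar Q$, and that procedure certifies all of $\mathcal Q$. By~\eqref{eq:holder}, $\bar Q$ maximizes $2S^3/\Delta_Q^2$. Part (b) applies because a certificate for $\mathcal Q$ is one for $\bar Q$. \qed

\section{Proof of the cube-root entropy law}\label{app:minimax}

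\paragraph{Upper bound.}
Use~\eqref{eq:design} with the quantities in~\eqref{eq:Lambda}. After $n$ observations from stratum $j$, with mean $\bar X_{j,n}$, set
\[
L_j(n)=\bar X_{j,n}-\frac{\epsilon_j}2\Big(1+\frac{n_j}n\Big).
\]
Ville's inequality for $\exp\{\epsilon_jW_n/\sigma_j^2-n\epsilon_j^2/(2\sigma_j^2)\}$ shows that $L_j(n)$ ever exceeds $\delta_j$ with probability at most $e^{-\ell_j}=\alpha w_j$. At look $k\ge1$, bring the counts to $\lceil tn_j\rceil$ with $t=1+k\Lambda^{-1/3}$, and stop if $\sum_jq_jL_j\ge0$. This procedure is $\alpha$-valid.

If $\Delta_Q\ge g$, then at look $k$ we have $\sum_jq_jL_j\ge Z+g(t-1)/(2t)$, where $Z$ is centered normal with variance at most
\[
\sum_j\frac{q_j^2\sigma_j^2}{tn_j}=\frac{g^2}{2t}\sum_j\frac{u_j^2}{\ell_j}\le\frac{g^2}{2t\Lambda^{2/3}}.
\]
Look $k$ thus fails with probability at most $e^{-k^2/(4t)}\le e^{-k/8}$. The expected number of looks is at most $9$, which proves (a).

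\paragraph{Lower bound.}
Fix $\gamma=1/m$. Call $j$ \emph{light} if $u_j\le\gamma^5$. Draw
\[
\delta_j=(1+\gamma)g+\epsilon_j\xi_j,
\]
where the $\xi_j$ are independent, uniform on $[-m,m]$ for light strata, and zero otherwise. The variance of $\sum_ju_j\xi_j$ is at most $\gamma^3$. So $g\le\Delta_Q\le(1+2\gamma)g$ with probability at least $1-\gamma$.

Take $\alpha_j$ from Lemma~\ref{lem:split}. Set aside the strata with $\alpha_j>2\alpha u_j/\gamma$, whose total $u$-mass is at most $\gamma$. Also set aside those with $\ell_j<\sqrt\Lambda$, whose total $u$-mass is at most $\Lambda^{-1/6}$. Consider a remaining stratum $j$.

If $j$ is light, then except with probability $3\gamma/2$ we have $\xi_j\ge3-m$. In that case every interval $[a_{jk},b_{jk}]$ has $G_j$-mass $\gamma^2/2$, and~\eqref{eq:many} applies with $\theta=\log\{\gamma^3/(4\alpha u_j)\}$. If $j$ is not light, we use~\eqref{eq:one}, whose threshold is $\theta=\ell\ge\log\{\gamma^5/(\alpha u_j)\}$.

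Since $u_j\le w_j\ell_j$, in both cases $\theta\ge\ell_j-\log\ell_j-C_\gamma$. Consequently $z=\sqrt{2\theta}-(1-\gamma)\sqrt{2\ell_j}$ tends to infinity uniformly over the remaining strata. A union bound over $k$ in~\eqref{eq:cheap} gives $\EE(U\mathbf1_\cE)\le5\gamma/2+o(1)$.

For large $\Lambda$, Markov's inequality and~\eqref{eq:det} now yield
\[
\PP\{\cE,\ \tau<(1-12\gamma-4\sqrt\gamma)T(g)\Lambda\}\le3\sqrt\gamma+\gamma.
\]
Hence some $\delta$ with $\Delta_Q\ge g$ gives this event probability at most $4\sqrt\gamma/(1-\gamma)$. Let $\gamma\to0$. The bound on expected cost follows because an incorrect stop has probability at most $\alpha$. \qed

\section{Proof of the adaptive upper bound}\label{app:upper}

Here and in Appendix~\ref{app:lower}, $C$ depends only on $h$, and $O(\cdot)$ hides absolute constants. Since $c_\delta(x,v)\ge2\ell/(x-v)^2$ and $S^3\ge J/R$, inequality~\eqref{eq:holder} gives
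\begin{equation}\label{eq:absorb}
J\ell\le2R\,\cT_\delta(s)\qquad\text{for }s\ge-1,\ \delta\in[-1,1]^J.
\end{equation}

\paragraph{The screen.}
Let $I^+$ be the set of points within distance $3h$ of $I$. The mean in round $r$ errs by more than $h$ with probability at most $2e^{-2r^5}$. Therefore a stratum with mean in $I$ is a hit with probability at least $1/2$. A stratum with mean outside $I^+$ is a hit with probability at most $1/J$.

A first failure in round $r\ge2$ requires the means of rounds $r-1$ and $r$ to differ by more than $h/\{r(r-1)\}$. Whatever the true mean, this has probability at most $2\exp\{-(r-1)^3/r^2\}$. The first $r$ rounds use at most $Cr^6$ observations. So the cost of a screen, multiplied by the indicator that it is not a hit, has expectation at most $C$. Each cell has at most $J$ screens and at most one hit, which costs at most $C\lceil\log(2J)\rceil^6$. The expected cost of the census is thus at most $CJ$.

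\paragraph{Validity.}
Fix any $\delta\in\mathbb R^J$. The hit probability $p_I$ of one draw satisfies
\[
\frac{M_\delta(I)}{2J}\le p_I\le\frac{1+M_\delta(I^+)}J.
\]
Since $\PP(p_ID_I>x)\le e^{1-x}$, we have $\widehat M_I\ge M_\delta(I)$ for all cells with probability at least $1-\beta/2$. Condition on such a census and on the pilot. The event $L_j>\delta_j$ implies $\bar X_j-\delta_j>\sqrt{2\theta(\delta_j)/n_j}$. The conditional probability of any incorrect bound is therefore at most
\[
\sum_je^{-\theta(\delta_j)}=\sum_I\frac{\beta M_\delta(I)}{2K\widehat M_I}\le\frac\beta2.
\]
Summing $\beta=\alpha2^{-i}$ over attempts proves validity.

\paragraph{Cost of attempt $i$.}
Now let $\delta\in[-1,1]^J$ with $\cT_\delta(\eta)<\infty$. Put
\[
Y=\max_I\log_+\frac J{D_I\{1+M_\delta(I^+)\}}.
\]
For $t<J$ we have $\PP(D_I\le t)\le p_It$. Thus $\PP(Y>x)\le Ke^{-x}$ and $\EE Y\le K$. The definition of $\theta_I$ gives
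\begin{equation}\label{eq:theta}
\theta_I\le(1+h)\ell+\log\{1+M_\delta(I^+)\}+Ci+Y,
\qquad\theta_I\le2\ell+\log J+Ci.
\end{equation}
As $M_\delta(I_0^+)=0$, we also have $\theta_{I_0}\le2\ell+Ci+Y$.

Call $j$ \emph{accurate} if $|\widehat\delta_j-\delta_j|\le h$. Each stratum is inaccurate with probability at most $h^4$, independently of the others. Let $B$ be the event that at most $hJ$ strata are inaccurate. The Markov and Hoeffding inequalities give $\PP(B^c)\le\min(h^3,e^{-Jh^2/2})$.

Let $v^*$ be feasible for $\cT_\delta(\eta)$. On $B$, define $v_j'=v_j^*-\sqrt h$ for accurate strata and $v_j'=-2$ for the others. Then $v_j'\le\widehat\delta_j-3h$, and for small $h$,
\[
\sum_jq_jv_j'\ge\eta-\sqrt h-3Rh\ge\eta/2.
\]
So $v'$ is a feasible plan. An inaccurate stratum has $\widehat c_j(v_j')\le3\theta_{I_0}$.

For an accurate stratum, take $y<v_j'$ in a cell $I$ and put $d=\delta_j-y\ge\sqrt h$. Either $I=I_0$, or $I^+\subset[y-4h,v_j^*)$. In both cases~\eqref{eq:c} gives
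\[
2\{\ell+\log(1+M_\delta(I^+))\}\le c_\delta(\delta_j,v_j^*)(d+4h)^2.
\]
Also $\widehat\delta_j-2h-y\ge d-3h$. By~\eqref{eq:theta},
\[
\widehat c_j(v_j')\le\{1+O(\sqrt h)\}\,c_\delta(\delta_j,v_j^*)+C(i+Y).
\]
Taking the infimum over $v^*$, we find that on $B$ the chosen plan satisfies
\[
\sum_jn_j\le\{1+O(\sqrt h)\}\cT_\delta(\eta)+O(h)J\ell+CJ(i+Y).
\]

Every feasible plan has $\widehat c_j\le2h^{-2}\max_I\theta_I$. The event $B^c$ therefore contributes at most
\[
O(h^{-2})J(2\ell+\log J+Ci)\min(h^3,e^{-Jh^2/2})\le O(h)J\ell+CJi
\]
to the expected cost. Adding the census and pilot and using~\eqref{eq:absorb}, the expected cost of attempt $i$ is at most
\begin{equation}\label{eq:attempt}
\{1+O(\sqrt h+Rh)\}\cT_\delta(\eta)+CJi.
\end{equation}

\paragraph{Probability of success.}
Suppose a plan $v$ exists. If $j$ is accurate and $|\bar X_j-\delta_j|\le h$, then every $y<v_j$ satisfies
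\[
\sqrt{2\theta(y)/n_j}<\widehat\delta_j-2h-y\le\bar X_j-y,
\]
so $L_j\ge v_j$. These two conditions fail with probability at most $2h^4$.

In all cases $n_j\ge h\theta_{I_0}$, so $L_j\ge\min(-2,\bar X_j-\sqrt{2/h})$. This gives $v_j-L_j\le3+\sqrt{2/h}+|\bar X_j-\delta_j|$. By Cauchy--Schwarz,
\[
\EE[(v_j-L_j)_+;\ \text{a plan exists}]\le\sqrt2\,h^2(4+\sqrt{2/h})\le h.
\]
Since $\sum_jq_jv_j\ge\eta/2$, Markov's inequality shows that an attempt fails with probability at most $h^3+2h/\eta\le3h/\eta$.

Attempt $i$ is thus reached with probability at most $(3h/\eta)^{i-1}$, and it uses fresh data. Multiply~\eqref{eq:attempt} by this probability, sum over $i$, and take $h$ small in terms of $\eta$ and $R$. This proves Theorem~\ref{thm:adaptive}(a). \qed

\section{Proof of the random-effects lower bound}\label{app:lower}

We convert a correct certificate into a vector feasible for~\eqref{eq:T} whose cost is little more than $\tau$.

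Let $h=1/m$ with $m\ge64$. Cover $[-1,1]$ by the $2m$ closed cells $[kh,(k+1)h]$. By Markov's inequality, with probability at least $1-h$,
\begin{equation}\label{eq:counts}
M_\delta(I)\le2m^2J\,G(I)\quad\text{for every cell }I.
\end{equation}
Take $\alpha_j$ from Lemma~\ref{lem:split} and set $\theta_I=\log_+\{hJG(I)/(2\alpha)\}$. Call $j$ \emph{bad} if any of the following holds:
\begin{enumerate}
\item[(i)] $\alpha_j>2\alpha/(hJ)$;
\item[(ii)] for some cell $I=[a,b]$, we have $L_j>b$ and $(\delta_j-a)\sqrt{N_j}\le\sqrt{2\theta_I}-z$;
\item[(iii)] for some $b\in h\mathbb Z\cap[-m,1]$, we have $L_j>b$ and $(\delta_j-b)\sqrt{N_j}\le\sqrt{2\ell}-z$.
\end{enumerate}
At most $hJ$ strata satisfy (i). For any other stratum, a cell with $\theta_I>0$ has $G(I)\ge\alpha_je^{\theta_I}$, and a cell with $\theta_I=0$ cannot satisfy (ii) on $\cE$. By Lemma~\ref{lem:split}, we can choose $z=z(h)$ so that such a stratum is bad on $\cE$ with probability at most $h^2$. Outside an event of probability $2h$, therefore, $\cE$ implies that~\eqref{eq:counts} holds and that at most $2hJ$ strata are bad. Assume all of these from now on.

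For bad strata set $v_j=-2$, so that $c_\delta(\delta_j,v_j)\le2\ell$ and $v_j\ge L_j-3$. For other strata with $L_j\le-m$ set $v_j=-m$, so that $c_\delta(\delta_j,v_j)\le8h^2\ell$. For all remaining strata set $v_j=L_j-\sqrt h$. Then $v_j<\delta_j$ for all $j$, and for small $h$,
\[
\sum_jq_jv_j\ge-\sqrt h-6Rh\ge-\eta.
\]

Consider a stratum of the last kind and $y\le v_j$. Write $d=\delta_j-y\ge\sqrt h$ and $M=M_\delta([y,v_j))$.

If $M=0$, use the failure of (iii) at the largest grid point below $L_j$. It gives $d\sqrt{N_j}\ge\sqrt{2\ell}-z$.

If $M\ge1$, some cell $I=[a,b]$ meeting $[y,v_j)$ contains at least $M/(2m)$ means. By~\eqref{eq:counts}, $\theta_I\ge\ell+\log(1+M)-C$. This cell has $b<L_j$ and $\delta_j-a\le d+h\le(1+\sqrt h)d$, so we can use the failure of (ii).

In both cases
\[
(1+\sqrt h)\,d\sqrt{N_j}\ge\sqrt{2\{\ell+\log(1+M)\}}-C.
\]
Divide by $d$, take the supremum over $y$, and square. This gives $c_\delta(\delta_j,v_j)\le(1+4\sqrt h)N_j+C$. Summing over all strata,
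\[
\cT_\delta(-\eta)\le(1+4\sqrt h)\tau+12hJ\ell+CJ.
\]
By~\eqref{eq:absorb}, the middle term is at most $24Rh\,\cT_\delta(-\eta)$. Taking $h$ small in terms of $\eta$ and $R$ proves Theorem~\ref{thm:adaptive}(b). \qed

\section{Proof of the many-strata limit}\label{app:limit}

For $s<g$, let $\kappa(s)$ be~\eqref{eq:kappa} with $g$ replaced by $g-s$. It is finite and convex in $s$, hence continuous. By Theorem~\ref{thm:adaptive} with $\eta$ arbitrarily small, the two cost statements follow once we show that $\cT_\delta(s)/(J\log J)\to\kappa(s)$ in probability.

Define $\psi(x,v)=0$ for $v\le x_0$ and $\psi(x,v)=2/(x-v)^2$ for $x_0<v<x$. Let $\Psi_J(s)$ be~\eqref{eq:T} with $\psi/J$ in place of $c_\delta$. Fix a small $h>0$. No mean lies below $x_0$, so
\[
c_\delta(x,v-h)\le\psi(x,v)\log J+2(\ell+1)/h^2.
\]
With probability tending to one, every subinterval of $[x_0,x_1]$ of length $h$ contains at least a fixed positive fraction of the means. Taking $y=v-h$ in~\eqref{eq:c} then gives $c_\delta(x,v)\ge\{1-o(1)\}\psi(x,v-h)\log J$, uniformly over $v<x\le x_1$. Hence
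\[
\{1-o(1)\}\Psi_J(s-h)\le\frac{\cT_\delta(s)}{J\log J}\le\Psi_J(s+h)+o(1),
\]
and it suffices to prove $\Psi_J(s)\to\kappa(s)$.

Fix $r>0$ and put $\lambda=27/(2r^3)$. The function $2/\epsilon^2+\lambda\epsilon$ has minimum $\lambda r$, attained at $\epsilon=2r/3$. Thus
\[
\psi(x,v)+\lambda(x-v)\ge\lambda\min(x-x_0,r).
\]
Averaging over strata and applying the law of large numbers gives
\[
\liminf_J\Psi_J(s)\ge\lambda\{\EE\min(X-x_0,r)-g+s\}.
\]
The supremum of the right side over $r$ is $\kappa(s)$.

For the reverse inequality, suppose first that $s\le x_0$. Then $v_j=x_0$ is feasible and $\Psi_J(s)=0=\kappa(s)$. Now let $x_0<s<g$. The ratio defining $\kappa(s)$ tends to $-\infty$ as $r\to0$, is positive for large $r$, and tends to zero as $r\to\infty$. So its supremum is positive and is attained at some $r$. Since $G$ is atomless, the first-order condition holds there:
\[
rp=3\{\EE\min(X-x_0,r)-g+s\},\qquad p=\PP(X-x_0>r).
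\]
Let $v(x)=x_0$ for $x\le x_0+r$, and $v(x)=x-2r/3$ otherwise. The first-order condition gives $\EE v(X)=s$ and $\EE\psi(X,v(X))=9p/(2r^2)=\kappa(s)$. By the law of large numbers, $\limsup_J\Psi_J(s')\le\kappa(s)$ for every $s'<s$. Continuity of $\kappa(\cdot)$ completes the proof of convergence.

These two cases also show that $\kappa(0)>0$ exactly when $x_0<0$. Finally, $\EE\min(X-x_0,r)<r$ for every $r>0$, and $\frac{27}2\sup_r(r-g)/r^3=2/g^2$. Since $\kappa(0)$ is either zero or attained, $\kappa(0)<2/g^2$. \qed

\end{document}
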